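# Certifiability Conditions for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain mapping algorithm labels a target domain in which no label can be checked. Gulrajani & Hashimoto (2022) showed that, for orthogonal maps, any such algorithm can be used as a black box to certify identifiability. They suggested that the method extends to Lie groups of nonlinear maps, as a step toward the map families used in practice. We determine exactly how far it extends. For an analytic family of maps with bounded parameters, the target error of a black-box solver can be certified at a cost independent of the solver's precision if and only if the family lies in a coset of a Lie group. Equivalently, stacking its maps must eventually stop adding parameters. For every other family, including a coupling layer with one tanh unit, a solver that tolerates input errors of size $\sigma$ costs $\sigma^{-\Theta(1)}$ to certify. For semialgebraic groups, compact or not, we estimate the target error with a number of solver calls that does not depend on the group, and we identify the best bound that can be certified.

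## 1. Introduction

An algorithm claims to have labeled a domain for which we hold no labels. Can we check the claim without understanding the algorithm? Standard domain adaptation bounds do not allow this, because they contain terms that depend on target labels (Ben-David et al., 2010; Johansson et al., 2019). Nor is it enough to check that a learned map aligns the two input distributions. A symmetry of the source yields a second aligning map, which may assign different labels.

Gulrajani & Hashimoto (2022) found a way around this for orthogonal maps. Their algorithm CERTIFY applies a secret random rotation to source data and asks a solver to recover it. If the source had a symmetry, two rotations would explain the data equally well, and the solver would often choose the wrong one. Consistent success therefore rules out symmetries, with no assumption on the solver. They close by conjecturing that the approach carries over to Lie groups of nonlinear maps, and they propose this as a route to certifying practical methods.

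There are two obstacles. A noncompact group has no uniform distribution from which to draw the secret map. And a family of neural networks is not a group at all.

We show that the first obstacle can be overcome and the second cannot. Every bounded family in a Lie group has a certificate of constant cost. Every other analytic family requires a polynomial amount of search. The lower bound covers all black-box procedures, including adaptive ones that see target data and have unlimited computation. It holds even when the solver is promised to work on a much larger family than the one being certified.

We then strengthen the positive result for semialgebraic groups, which include affine, projective, Möbius and polynomial coupling maps. Here the parameters may be unbounded, and $O(\epsilon^{-2})$ solver calls estimate the target error to within $\epsilon$. With a suitable solver, the certified error approaches the minimax error over all maps that align the domains.

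## 2. Problem Setup

The source is a distribution $P$ of pairs $(X,Y)$ with $X\in\mathbb R^d$, and the loss $\ell$ takes values in $[0,1]$. The target is the distribution of $(UX,Y)$ for an unknown bijection $U$ in a known family $\mathcal U$. This is the realizable setting of Gulrajani & Hashimoto (2022), with $U$ the inverse of their map. A *symmetry* is a map $S$ with $SX\overset d=X$. Maps act on tuples entry by entry, and the distance between two tuples is the largest distance between corresponding entries.

**Families.** An *analytic family* with $p$ parameters is a set $\{U_\theta:\theta\in[-1,1]^p\}$ of maps of $\mathbb R^d$. We require that, for $\theta$ in a neighborhood of the cube, $U_\theta$ is a diffeomorphism and $U_\theta(x)$ is real analytic in $(\theta,x)$. It is a *Lie family* if $\mathcal U\subseteq GU_0$ for a connected Lie group $G$ acting analytically on $\mathbb R^d$.

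**Solvers.** A *solver* $A$ takes a batch of $n$ unlabeled points and returns a label for the first. It may also return other information, such as an estimated map. It can depend on $P$ in any way, but it is fixed in advance and has no memory between calls. For independent source samples $(X_i,Y_i)$, its error at a map $V$ is
$$\mathrm{err}(V)=\mathbb E\,\ell\big(A(VX_1,\dots,VX_n),Y_1\big).$$
The solver is *$(\alpha,\sigma)$-accurate* on a family $\mathcal V$ if this error is at most $\alpha$ for every $V\in\mathcal V$, even when each input point is moved arbitrarily by at most $\sigma$.

**Certifiers.** A *certifier* is a randomized algorithm that can draw labeled source samples, draw unlabeled target samples, and call the solver on any input. It first outputs a bound $B\in[0,1]$. It then receives a fresh target point and predicts its label, possibly using more samples and calls. Its *risk* is the expected loss of that prediction, given the first stage. Its *cost* is the total number of samples and calls.

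- It is *sound* if $\mathbb P(\text{risk}>B)\le\delta$ for every source, every $U\in\mathcal U$ and every solver.
- It is *complete* if $\mathbb P(B>\alpha+\epsilon)\le\delta$ whenever the solver is $(\alpha,\sigma)$-accurate on $\mathcal V$.

We allow $\mathcal V$ to be larger than $\mathcal U$. For instance, a solver for deep networks may be used to certify shallow ones.

Given $\mathcal U,\mathcal V$ and $n$, let $\mathrm{Cost}(\sigma)$ be the least cost of a sound and complete certifier. In this definition we take $\epsilon=\delta=1/10$, binary labels, 0–1 loss, and sources supported in the closed unit ball $K$.

## 3. Certifiability Conditions for Domain Maps

Our main result divides analytic families into two classes.

**Theorem 3.1.** *Let $\mathcal U$ be an analytic family with $p$ parameters.*

1. *If $\mathcal U$ is a Lie family, there is an analytic family $\mathcal V\supseteq\mathcal U$ for which $\mathrm{Cost}(\sigma)=O(n)$, uniformly in $\sigma\ge0$.*
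2. *Otherwise, for every analytic family $\mathcal V\supseteq\mathcal U$ there are $c>0$ and $n_0$ such that, for each $n\ge n_0$ and all small $\sigma>0$,*
$$\sigma^{-c}\le\mathrm{Cost}(\sigma)\le\sigma^{-p-1}.$$
*In particular, $\mathrm{Cost}(0)=\infty$.*

*Proof.* Appendix A.4 assembles the three propositions below. □

The upper bound in the second case comes from testing the solver on a grid of parameters. Outside Lie families, then, no method improves on grid search by more than a constant factor in the exponent.

### 3.1. Recognizing Lie families by depth

Put $S_\theta=U_0^{-1}U_\theta$, so that $S_0$ is the identity. Consider the stack $S_{\theta_1}\circ\cdots\circ S_{\theta_k}$. Its $kp$ partial derivatives with respect to the parameters are functions of $x$. Let $D_k$ be the largest dimension of their span, over all parameter values. Thus $D_k$ counts the effective parameters at depth $k$.

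**Proposition 3.2.** *$\mathcal U$ is a Lie family if and only if $\sup_kD_k<\infty$. In that case $G$ can be chosen so that $\mathcal U\subseteq CU_0$ for a compact set $C\subseteq G$.*

*Proof.* See Appendix A.1. □

### 3.2. Certifying Lie families

CERTIFY uses a distribution on maps that composition with the true map leaves unchanged. It is enough that composition changes it by a bounded factor. Let $N$ be a compact neighborhood of the identity in $G$, let $\mu$ be right Haar measure, and put $\kappa=\mu(NC)/\mu(N)<\infty$.

> **Algorithm 1.** Certificate for a Lie family
>
> 1. Set $J=\lceil(\kappa/\epsilon)\log(2/\delta)\rceil$ and $t=\lceil\log(4J/\delta)/(2\epsilon^2)\rceil$.
> 2. Draw $g_1,\dots,g_J$ from normalized Haar measure on $NC$.
> 3. Draw $t$ labeled source batches. Let $\hat e_j$ be the solver's mean loss on their images under $g_jU_0$.
> 4. Output $B=\min\{1,\max_j\hat e_j+2\epsilon\}$.
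> 5. To label a target point, complete it to a batch with fresh target points. Apply a Haar-random element of $N$ and call the solver.

**Proposition 3.3.** *For every source and solver, with probability at least $1-\delta$, the risk of Algorithm 1 is at most $B$ for all $U\in\mathcal U$ simultaneously, and*
$$B\le\sup_{g\in NC}\mathrm{err}(gU_0)+3\epsilon.$$

*Proof.* See Appendix A.2. □

**Remark 3.4.** This also certifies identifiability, as CERTIFY does. Take $Y=X$ and $\ell(x,x')=\min\{1,|x-x'|\}$. Suppose $S$ is a symmetry and $U,US\in\mathcal U$. On inputs generated by $US$, the prediction has mean loss at most $B$ against $X$. Since $SX\overset d=X$, it also has mean loss at most $B$ against $SX$. Hence $\mathbb E\,\ell(SX,X)\le2B$.

### 3.3. No other family is certifiable

**Proposition 3.5.** *Let $\mathcal U$ and $\mathcal V$ be analytic families, and suppose $\mathcal U$ is not a Lie family. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ as $\sigma\to0$. For every sound certifier of cost at most $\sigma^{-c}$, there are a source on $K$ with binary labels and a solver that is $(o(1),\sigma)$-accurate on $\mathcal V$, such that when $U=U_0$,*
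$$\mathbb EB\ge\tfrac12-\delta-o(1).$$

*Proof.* See Appendix A.3. □

The solver is almost always right, yet the certificate is no better than the one for random guessing. This remains true although the solver in the proof also returns a fitted map and the source point behind every input.

The obstruction is a preference for simple explanations. Suppose the data can be read in two ways that differ by a map $S$. A test generated with a secret map $W$ is then also explained by $WS^{-1}$. In a group, the certifier can make these two explanations comparably likely. When depth keeps adding parameters, we construct a ranking of maps in which $W$ almost always outranks $WS^{-1}$, whatever $W$ is. A solver that follows this ranking passes every test, and it can still give the wrong reading of the real target.

The proof uses random labels and a map $S$ near the identity, so that it applies to every non-Lie family. For measure-preserving families, neither is needed.

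**Remark 3.6.** Suppose every $S_\theta$ preserves the uniform distribution on $K$. Then Proposition 3.5 holds with labels given by any fixed function $f$ known to the certifier. The constant $1/2$ becomes $\inf_h\mathbb P(h(S_\theta X)\ne f(X))$, with $X$ uniform on $K$ and $\theta$ uniform on the cube. This is proved at the end of Appendix A.3.

## 4. Certifying the Worst Case Over Maps

The constant $\kappa$ can be exponential in the dimension, and Algorithm 1 needs bounded parameters. We remove both restrictions by letting the data choose the random map.

Let $\mathcal U=G$ be a semialgebraic matrix group acting continuously and semialgebraically on a semialgebraic set. For a tuple $w$, let $G_w$ be the subgroup that fixes every entry. Let $L$ be the largest number of times that $G_w$ can strictly shrink as points are appended to $w$. We show in Appendix A.5 that $L$ is finite. For the affine group, $L\le d+1$.

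A *frame* assigns to each tuple $w$ an element $\gamma(w)\in G$ such that $\gamma(w)w$ depends only on the orbit of $w$. Semialgebraic frames exist by definable choice (van den Dries, 1998, Chapter 6). For the affine group, one is given by Gaussian elimination.

> **Algorithm 2.** Prediction with an independent frame
>
> 1. Complete the test point to a batch $x$ of $n$ points.
> 2. Draw $j$ uniformly from $\{0,\dots,\lceil L/\epsilon\rceil-1\}$, and draw a tuple $w$ of $jn$ further unlabeled points.
> 3. If $G_w$ fixes $x$, return $A(\gamma(w)x)$. Otherwise return a default label.

The frame is computed from points outside the batch. Given the frame, the solver therefore receives an ordinary independent sample from a transformed source.

**Proposition 4.1.** *For every source and solver, Algorithm 2 has the same risk $R$ for all $U\in G$. With $w$ drawn from the source,*
$$R\le\mathbb E\,\mathrm{err}(\gamma(w))+\epsilon\le\sup_{g\in G}\mathrm{err}(g)+\epsilon.$$
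*The mean loss of $\lceil\log(2/\delta)/(2\epsilon^2)\rceil$ independent runs on source data is within $\epsilon$ of $R$ with probability at least $1-\delta$.*

*Proof.* See Appendix A.5. □

This is a two-sided confidence interval for the target error. The number of solver calls depends on neither the group nor the dimension.

How small can the certified error be? For finitely many labels and 0–1 loss, let $H\subseteq G$ be the group of symmetries of the source, and define
$$R^*=\inf_h\sup_{S\in H}\mathbb P\big(h(SX)\ne Y\big),$$
where $h$ ranges over randomized predictors. The maps that align the domains are exactly the $US$ with $S\in H$. So $R^*$ is the minimax target error when both distributions are known. It is the quantity that the worst-case-over-maps objective of Gulrajani & Hashimoto (2022) aims to control through random restarts.

**Proposition 4.2.** *Every sound certifier has $\mathbb EB\ge R^*-\delta$. Conversely, for every source and $\epsilon>0$ there is a solver, with some finite batch size, whose error is at most $R^*+\epsilon$ on all of $G$. With this solver, Proposition 4.1 certifies the bound $R^*+4\epsilon$.*

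*Proof.* See Appendix A.6. □

In particular, when the map is identifiable, one can certify a target error arbitrarily close to the Bayes error of the source.

## 5. Examples

**Polynomial coupling layers.** Split the coordinates as $x=(u,v)$. Consider the maps $(u,v)\mapsto(M_1u+b,\ M_2v+q(u))$, with $M_1,M_2$ invertible and $q$ a polynomial map of degree at most $k$. They form a semialgebraic group, so Section 4 applies.

**One tanh unit.** Let $U_\theta(x)=x+\theta_1\tanh(x_2+\theta_2)e_1$. Distinct translates of $\tanh$ have distinct complex poles and are linearly independent, so $D_k\ge k$. A subfamily of a Lie family is a Lie family. Hence the lower bound applies to every analytic architecture that contains these maps.

**A linear classifier in the plane.** Let $U_\theta$ rotate each $x\in\mathbb R^2$ about the origin by the angle $\pi\theta_1+\theta_2\exp(\theta_3|x|^2)$. If $\theta_3$ is frozen, this is a Lie family. If $\theta_3$ is trainable, then $D_k\ge k$. Remark 3.6 then gives the lower bound with constant $1/2$, even for the known labeling $f(x)=\operatorname{sign}(x_1)$.

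**An unbounded Lie group.** Let $t\in\mathbb R$ act by rotating $x$ by the angle $t|x|^2$. Take $X$ uniform on the upper half-disc and $Y=\operatorname{sign}(X_1)$. The only symmetry is the identity, so $R^*=0$. Now draw $t$ uniformly from $[0,T]$ and let $T\to\infty$. The squared radii of a finite sample are almost surely rationally independent. By the mean ergodic theorem on the torus, the target points become independent of their labels in total variation. Every solver thus has worst-case error at least $1/2$, so Proposition 4.2 does not extend to all Lie groups.

## 6. Related Work

**Identifiability of Domain Maps.** The closest work is Gulrajani & Hashimoto (2022), to whom the idea of testing a solver on transformed source data is due. Unrestricted nonlinear maps are not identifiable (Moriakov et al., 2020). Identifiability can be restored by several pairs of distributions (Shrestha & Fu, 2024) or by structural assumptions together with an aligned pair (Shrestha et al., 2026). Syrota et al. (2026) prove generic identifiability for isometries of a compact manifold, and give a margin test that yields a certificate when its queries cover the manifold. Chizewer et al. (2026) and Niu et al. (2026) give efficient solvers for random orthogonal instances. We know of no earlier characterization of the families for which an arbitrary solver can be certified.

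**Checking Untrusted Algorithms.** CERTIFY resembles the graph non-isomorphism protocol of Goldreich et al. (1991). Algorithm 1 follows the self-testing and self-correcting pattern of Blum et al. (1993), and our grid certificate uses randomized smoothing (Cohen et al., 2019). Goldwasser et al. (2021) study the verification of supervised learners. Feigenbaum & Fortnow (1993) limit random self-reductions under a complexity assumption, whereas our lower bound is unconditional. Hiding structure in a large random support is a standard device, used for domain adaptation by Ben-David & Urner (2012).

**Groups and Invariance.** The Hunt–Stein theorem makes statistical procedures invariant under amenable groups (Lehmann & Romano, 2005). Algorithm 2 replaces amenability by extra samples. It relies on moving frames (Fels & Olver, 1999), which are also used to canonicalize network inputs (Kaba et al., 2023). That approximate invariance forces group structure is the theme of Weil's converse to Haar's theorem (Weil, 1940) and of Breuillard et al. (2012). Proposition 3.2 is an elementary instance of this theme. Our main new ingredient is the ranking of maps that turns unbounded growth with depth into a solver that no test can expose.

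## 7. Conclusions

We asked when a domain mapping algorithm can be checked as a black box without target labels. For analytic families with bounded parameters, this can be done at constant cost exactly for cosets of Lie groups. The extension proposed by Gulrajani & Hashimoto (2022) therefore holds, and it goes no further. Cheap certificates for deep networks must inspect the solver or assume more about the data.

Several questions remain. Our exponent $c$ is small and depends on $\mathcal V$. The lower bound uses finitely supported sources and does not cover non-analytic activations such as ReLU. Section 4 counts samples and solver calls, but not the time needed to compute frames for a general group.

## A. Proofs

### A.1. Proof of Proposition 3.2

If $\mathcal U\subseteq GU_0$, every stack lies in $U_0^{-1}GU_0$. Its values on any finite tuple then lie in a smooth image of $G$, so $D_k\le\dim G$.

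Conversely, suppose $D=\max_kD_k<\infty$. For a stack $F$ at given parameter values, let $T(F)$ be the span of the vector fields $(\partial_iF)\circ F^{-1}$. By the chain rule,
$$T(FF')=T(F)+F_*T(F'),$$
where $F_*$ denotes pushforward. Fix a stack $F$, at interior parameter values, with $\dim T(F)=D$. Put $\mathfrak g=F_*^{-1}T(F)$.

For every stack $F'$ we have $\dim T(FF')\le D$, and hence $T(F')\subseteq\mathfrak g$. In particular $T(F)=\mathfrak g$. Applying the inclusion to the stack $F'F$ gives $F'_*\mathfrak g=\mathfrak g$.

Near $F$, choose $D$ parameters whose derivatives give a basis of $\mathfrak g$. For $\xi\in\mathfrak g$, an ordinary differential equation in these parameters produces stacks $F_t$, for small $|t|$, with $F_0=F$ and $\partial_tF_t=\xi\circ F_t$. Then $F_tF^{-1}$ is the flow of $\xi$ on all of $\mathbb R^d$ for a uniform time, so $\xi$ is complete. This flow preserves $\mathfrak g$, and differentiating in $t$ gives $[\xi,\mathfrak g]\subseteq\mathfrak g$.

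A finite-dimensional Lie algebra of complete vector fields generates an action of a connected Lie group $G$ (Palais, 1957, Chapter IV). The action is analytic because the fields are.

The velocity field of $t\mapsto S_{t\theta}$ lies in $\mathfrak g$. Solving the corresponding equation in $G$ gives an element $g_\theta$ that is continuous in $\theta$ and acts as $S_\theta$, by uniqueness of solutions. Take $C=\{g_\theta\}$ and conjugate the action by $U_0$. □

### A.2. Proof of Proposition 3.3

Write $e(g)=\mathrm{err}(gU_0)$, and let $\bar\mu$ be normalized Haar measure on $NC$. Let $e^*$ be the least number with $\bar\mu(e>e^*)\le\epsilon/\kappa$. Then $\bar\mu(e\ge e^*)\ge\epsilon/\kappa$, so with probability at least $1-\delta/2$ some $j$ has $e(g_j)\ge e^*$. By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $|\hat e_j-e(g_j)|\le\epsilon$ for all $j$. This gives the upper bound on $B$.

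Let $U=gU_0$ with $g\in C$, and let $g'$ be Haar-random in $N$. By right invariance, $g'g$ has density at most $\kappa$ with respect to $\bar\mu$. The risk is therefore
$$\mathbb E\,e(g'g)\le e^*+\kappa\,\bar\mu(e>e^*)\le\max_j\hat e_j+2\epsilon.\qquad\square$$

### A.3. Proof of Proposition 3.5

**Step 0: from null sets to polynomial bounds.** Here *definable* means globally subanalytic. This class contains analytic maps restricted to compact semialgebraic sets. It is closed under first-order definitions and has the usual dimension theory. We use two further facts (van den Dries & Miller, 1996; Yomdin & Comte, 2004, Chapter 5).

- A definable function of $t$ that tends to $0$ as $t\downarrow0$ is at most $t^a$, for some $a>0$ and all small $t$.
- In a definable family of subsets of a fixed bounded set, the $\epsilon$-neighborhoods of the boundaries have volume $O(\epsilon)$, uniformly. So a member that contains no ball of radius $\epsilon$ has volume $O(\epsilon)$.

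In the next lemma, all variables other than $t$ range over products of closed balls and cubes. The variables $z$ and $u$ in part (b) may be absent.

**Lemma A.1.**

*(a) Suppose $\phi(z,t)\ge0$ is definable and tends to $0$ as $t\downarrow0$ for almost every $z$. Then for some $a>0$ and all small $t$, we have $\mathrm{vol}\{z:\phi(z,t)>t^a\}\le t^a$.*

*(b) Suppose $\psi(z,u,v)\ge0$ is continuous and definable. Suppose that for almost every $z$, the set $\{v:\psi(z,u,v)=0\}$ is null for every $u$. Then for some $a>0$ and all small $t$, outside a set of $z$ of volume at most $t^a$,*
$$\sup_u\mathrm{vol}\{v:\psi(z,u,v)\le t\}\le t^a.$$

*Proof.* (a) Let $\epsilon(t)$ be the supremum of those $\epsilon$ for which $\{\phi(\cdot,t)>\epsilon\}$ contains a ball of radius $\epsilon$. It is definable, and it tends to $0$ because $\phi(\cdot,t)\to0$ in measure. So $\epsilon(t)<t^a$ for some $a$, and $\{\phi(\cdot,t)>t^a\}$ has volume $O(t^a)$. Decrease $a$ to absorb the constant.

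(b) Let $\phi(z,t)$ be the supremum over $u$ of the radii of balls contained in $\{v:\psi(z,u,v)\le t\}$. If it does not tend to $0$, compactness gives a $u$ whose zero set contains a ball. Now apply (a) and the second fact. □

Below, $a>0$ may decrease from line to line but depends only on $\mathcal U$ and $\mathcal V$.

**Step 1: a few points determine a map.** Define the analytic families
$$\mathcal W=\{VS_\theta S_{\theta'}^{-1}:V\in\mathcal V\},\qquad\mathcal W^+=\{WS_\theta S_{\theta'}^{-1}:W\in\mathcal W\}.$$
Since $S_0$ is the identity, $\mathcal W$ contains every $V$ and every $VS_\theta^{\pm1}$, and likewise for $\mathcal W^+$. Let $p^+$ be the number of parameters of $\mathcal W^+$. Put $r=2p^++1$ and $n=n_0=5r$. For larger batch sizes, our solvers ignore the extra points.

Call $z\in K^r$ *determining* if $Wz=W'z$ implies $W=W'$ for all $W,W'\in\mathcal W^+$. Almost every $z$ is determining, by the argument of Sontag (2002). Indeed, two distinct analytic maps agree on a set of dimension less than $d$. So the offending triples $(W,W',z)$ form a set of dimension at most $2p^++r(d-1)<rd$.

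By Proposition 3.2, choose $k$ such that $D_k$ exceeds the number of parameters of $\mathcal W$. A *word* is a composition of maps $S_{\theta_i}^{\pm1}$. Let $K_1$ be a closed ball containing the images of $K$ under all words of length at most $2k$. Let $K_2$ be a closed ball containing every $S_\theta^{\pm1}K_1$. Write $\|\cdot\|_E$ for the supremum norm on $E$.

For determining $z$, compactness shows that
$$\phi(z,t)=\sup\{\|W-W'\|_{K_2}:W,W'\in\mathcal W^+,\ |Wz-W'z|\le2t\}$$
tends to $0$ with $t$. By Lemma A.1(a), there is a fixed positive power $\rho$ of $\sigma$ such that, outside a set of $z$ of probability $\sigma^a$,
$$|Wz-W'z|\le2\sigma\ \Longrightarrow\ \|W-W'\|_{K_2}\le\rho\qquad\text{for all }W,W'\in\mathcal W^+.\tag{1}$$

**Step 2: ranking the maps.** A *random letter* is $S_\theta^{\pm1}$, with a uniform sign and $\theta$ uniform on the cube. For $\eta>0$, put $\mathcal L_0=\mathcal W$ and
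$$\mathcal L_{j+1}=\Big\{W\in\mathcal L_j:\ \mathbb P\big(\exists W'\in\mathcal L_j:\|W\Lambda-W'\|_{K_1}\le\rho\big)\ge\eta\Big\},$$
where $\Lambda$ is a random letter. These sets are compact, by induction and Fatou's lemma. We claim that $\mathcal L_{2k}$ is empty when $\eta$ is a suitable fixed positive power of $\sigma$ and $\sigma$ is small.

Let $F_j$ be a product of $j$ independent random letters. For $W\in\mathcal L_j$ and $j\le2k$,
$$\mathbb P\Big(\min_{W'\in\mathcal W}\|WF_j-W'\|_K\le j\rho\Big)\ge\eta^j.\tag{2}$$
To see this, write $F_j=\Lambda F_{j-1}$. With probability at least $\eta$, the map $W\Lambda$ is within $\rho$ of some $W_1\in\mathcal L_{j-1}$ on $K_1$, which contains $F_{j-1}K$. Now apply induction to $W_1$.

Next fix the signs of a word $F$ of length $2k$. At least $k$ of them agree. Setting the other parameters to zero leaves a stack of depth $k$ or the inverse of one. By analyticity, there is then a finite tuple $y$ in $K$ such that $Fy$, as a function of the parameters, has rank at least $D_k$ almost everywhere.

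For each fixed $W$, the set $\{W^{-1}W'y:W'\in\mathcal W\}$ has dimension less than $D_k$. So $WF$ agrees with a member of $\mathcal W$ on $K$ only for a null set of parameters. By Lemma A.1(b), the probability in (2) with $j=2k$ is at most $\sigma^a$, uniformly in $W$. Choosing $\eta$ with $\eta^{2k}>\sigma^a$ proves the claim.

For a query $x$ and an $n$-tuple $b$, define the *level* of $b$ as the largest $j$ such that some $W\in\mathcal L_j$ has $|Wb-x|\le\sigma$. The level is $-1$ if there is no such $j$.

**Lemma A.2.** *Fix $x$, a sign $e$, and a tuple $b$ of level $j\ge0$ whose first $r$ entries satisfy (1). For uniform $\theta$, the tuple $S_\theta^eb$ has level less than $j$ with probability at least $1-2\eta$.*

*Proof.* Take $W\in\mathcal L_j$ with $|Wb-x|\le\sigma$. Then $W\notin\mathcal L_{j+1}$. If $S_\theta^eb$ has level at least $j$, some $W'\in\mathcal L_j$ satisfies $|W'S_\theta^eb-Wb|\le2\sigma$. By (1), $\|W'S_\theta^e-W\|_{K_2}\le\rho$, and hence $\|W'-WS_\theta^{-e}\|_{K_1}\le\rho$. Since $W\notin\mathcal L_{j+1}$, this has probability less than $2\eta$. □

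**Step 3: two worlds.** For a constant $c$ chosen at the end, put
$$m=\lfloor\sigma^{-c}\rfloor,\qquad M=\lceil\sigma^{-3c}\rceil,\qquad\beta=\sigma^{2c}.$$

Consider a finite list of labeled points. A tuple $b$ of $n$ distinct list entries *fits* a query $x$ if $|Vb-x|\le\sigma$ for some $V\in\mathcal V$. The *list solver* finds all fitting tuples. If there is exactly one, it returns that tuple, its labels, and a best-fitting $V$ chosen by a fixed measurable rule. Otherwise it returns a default answer.

Draw $M$ independent uniform *atoms* in $K$ with independent fair labels. In both worlds, the source is uniform on the labeled atoms.

- **World 0.** The true map is $U_0$. The solver is the list solver for the atoms.
- **World 1.** Draw $\theta$ uniformly from $[-\beta,\beta]^p$ and put $S=S_\theta$. The true map is $U_\theta=U_0S$. Each atom $\zeta$ has a *decoy* $S\zeta$, with an independent fair label.

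In World 1, call a tuple *one-sided* if it consists only of atoms or only of decoys. Its *twin* is obtained by exchanging each atom with its decoy. The solver of World 1 is the list solver for the atoms and decoys together, except that it first discards every one-sided tuple whose twin has a higher level.

**Step 4: the solver of World 0 is accurate.** Fix two different $n$-tuples $b,b'$, each made of distinct atoms. We show that almost surely no $V,V'\in\mathcal V$ satisfy $Vb=V'b'$.

If the tuples agree in at least $r$ positions, Step 1 forces $V=V'$ and so $b=b'$, which has probability zero. Otherwise they differ in more than $4r$ positions. The corresponding pairs $(b_i,b_i')$ form a graph of maximum degree two, so $r$ of the pairs are disjoint. Given the first members of these pairs, the second members would have to lie in a smooth image of the parameter space of $(V,V')$. That space has dimension less than $r$, so this too has probability zero.

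There are finitely many patterns of overlap between $b$ and $b'$. By Lemma A.1(b) and a union bound, with probability at least $1-M^{2n}\sigma^a$, no such $b,b',V,V'$ satisfy $|Vb-V'b'|\le2\sigma$. The solver is then correct on every perturbed batch of distinct atoms. It is therefore $(n^2/M,\sigma)$-accurate on $\mathcal V$.

**Step 5: the worlds are indistinguishable.** We may draw in advance $m$ source points and $m+1$ target points, including the test point.

In the *ideal experiment*, we draw $2m+1$ independent uniform points of $K$ with fair labels, and call them *seen*. The first $m$ are the source sample. The images of the others under $U_0$ are the target points. The solver is the list solver for the seen points.

In either world, the sampled atoms are distinct except with probability $O(m^2/M)$. In World 1, the law of $S\zeta$ given $\theta$ is within $O(\beta)$ of uniform in total variation. So, outside an event of probability $O(m^2/M+m\beta)$, both worlds can be built from the ideal experiment. For World 0, add independent unsampled atoms. For World 1, also draw an independent $\theta$. The list of World 1 then has four classes of entries:

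- class $0$: the seen points;
- class $1$: the decoys $Sz$, for seen source points $z$;
- class $-1$: the atoms $S^{-1}z$, for the other seen points $z$;
- fresh entries: $\zeta$ and $S\zeta$, for unsampled atoms $\zeta$.

The labels outside class $0$ are new fair coins. The queries of the ideal run are independent of $\theta$, of the unsampled atoms, and of these labels. It suffices to show that both real solvers answer every ideal query as the ideal solver does.

Call a tuple *pure* if all its entries belong to the same one of the classes $0,1,-1$. Fix an impure choice of $n$ list positions. We claim that, for almost every value of the seen points and for every $x$, the probability of an exact solution $Vb=x$ with $V\in\mathcal V$ is zero.

*Case 1: at least $2r$ entries are fresh.* They involve at least $r$ different unsampled atoms. For fixed $\theta$ and $x$, these atoms would have to lie in a smooth image of the parameter space of $\mathcal V$. This is a null set.

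*Case 2: fewer than $2r$ entries are fresh.* Then some class $e\in\{0,1,-1\}$ has at least $r$ entries. The map $W=VS^e\in\mathcal W$ sends $r$ specified seen points to specified entries of $x$. By Step 1, $W$ is determined by the seen points and $x$. As the tuple is impure, it has an entry $b_i$ outside class $e$.

If $b_i$ is fresh, the equation $WS^{-e}b_i=x_i$ determines an unsampled atom from $\theta$, which has probability zero. Otherwise $b_i=S^{e'}z$ for a seen point $z$ and some $e'\ne e$, and
$$S_\theta^{\,e'-e}z=W^{-1}x_i.$$
For almost every $z$, the left side is a nonconstant analytic function of $\theta$, so this also has probability zero. To verify that it is nonconstant, note that the family is not a single map. Along some line we therefore have $S_{t\theta}z=z+t^j\xi(z)+O(t^{j+1})$, with $j\ge1$ and $\xi$ analytic and not identically zero. The $l$-th power of $S_{t\theta}$ then has leading term $l\,t^j\xi(z)$. This proves the claim.

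Apply Lemma A.1(b) to $\min_V|Vb-x|$. Here $z$ consists of the seen points involved, $u=x$, and $v$ consists of $\theta$ and the unsampled atoms involved. We may restrict $x$ to a fixed compact set, outside which nothing fits. There are finitely many patterns, and restricting $\theta$ to $[-\beta,\beta]^p$ costs a factor $\beta^{-p}$. Hence no impure tuple fits any ideal query, except with probability $O(mM^n\beta^{-p}\sigma^a)$. The same bound covers World 0, where every tuple containing an unsampled atom is impure. So the solver of World 0 agrees with the ideal solver.

Now apply Lemma A.2 to each ideal query and each one-sided tuple of seen points. Except with probability $O(mM^n\beta^{-p}\sigma^a)$, each such tuple of nonnegative level has a higher level than its twin. On this event, no fitting tuple of class $0$ is discarded.

Suppose a pure tuple of class $e=\pm1$ fits by means of $V$. Its twin consists of seen points and has nonnegative level, witnessed by $VS^e\in\mathcal W$. The tuple is therefore discarded. So the solver of World 1 also agrees with the ideal solver.

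**Step 6: conclusion.** All the exceptional events together have probability
$$O\big(m^2/M+m\beta+mM^{2n}\beta^{-p}\sigma^a\big).$$
This is $o(1)$ once $c(1+6n+2p)<a$.

In World 1, the true label of the test point belongs to an entry of class $-1$. It is a fair coin independent of the ideal run, so the expected loss is at least $1/2-o(1)$. Soundness, applied to each realization of World 1, gives $\mathbb EB\ge1/2-\delta-o(1)$. By Step 5, the same inequality holds in World 0. By Step 4, it holds for some realization of World 0 in which the solver is accurate. □

*Proof of Remark 3.6.* Take $\beta=1$ and label every list entry by $f$. Decoys are now exactly uniform, so the term $m\beta$ disappears. If the test point is $U_0z$, its true label in World 1 is $f(S^{-1}z)$. Given $z$, the ideal prediction is independent of $\theta$. Finally, $(S^{-1}z,z)$ has the law of $(X,S_\theta X)$. □

### A.4. Proof of Theorem 3.1

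Part 1 follows from Propositions 3.2 and 3.3, with accuracy parameter $1/30$. A compact subset of a connected Lie group is covered by the products $\exp(\xi_1)\cdots\exp(\xi_k)$, for a fixed $k$ and bounded $\xi_i$. So $NCU_0$ is contained in an analytic family $\mathcal V$.

For the lower bound in Part 2, completeness would give $\mathbb EB\le0.2+o(1)$ on the instance of Proposition 3.5. That proposition gives $\mathbb EB\ge0.4-o(1)$, a contradiction. Also $\mathrm{Cost}(0)\ge\mathrm{Cost}(\sigma)$ for every $\sigma$.

For the upper bound, perturb each point of the batch independently and uniformly in a ball of radius $\sigma$ before calling the solver. The perturbed batches at $\theta$ and $\theta'$ are within $O(n|\theta-\theta'|/\sigma)$ in total variation, given the source points. A grid of $O(\sigma^{-p})$ parameters therefore approximates the risk at every $\theta$ to within $\epsilon/3$. Estimate each grid risk to within $\epsilon/3$ from $O(\log(1/\sigma))$ source batches, and output the largest estimate plus $2\epsilon/3$, capped at $1$. This is sound and complete, at cost $O(\sigma^{-p}\log(1/\sigma))$. □

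### A.5. Proof of Proposition 4.1

We first show that $L<\infty$. The lemma of Baldwin & Saxl (1976), applied in the real field, gives a number $b$ such that every finite intersection of point stabilizers is an intersection of at most $b$ of them. The groups $G_w$ thus form a semialgebraic family of closed Lie subgroups, and have boundedly many connected components. A strict inclusion lowers the dimension, or keeps it and lowers the number of components. So chains have bounded length.

The event that $G_w$ fixes $x$ is unchanged when $(w,x)$ is replaced by $(Uw,Ux)$. Since $\gamma(Uw)Uw=\gamma(w)w$, we have $\gamma(w)^{-1}\gamma(Uw)U\in G_w$. On that event, therefore,
$$\gamma(Uw)Ux=\gamma(w)x.$$
So the prediction, and hence the risk, does not depend on $U$.

Take $U$ to be the identity. Among $\lceil L/\epsilon\rceil$ successive batches, at most $L$ shrink the stabilizer of the points before them. The default label is thus used with probability at most $\epsilon$. Since $w$ is independent of $x$, the expected loss of $A(\gamma(w)x)$ is $\mathbb E\,\mathrm{err}(\gamma(w))$. The last claim is Hoeffding's inequality. □

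### A.6. Proof of Proposition 4.2

A certifier's inputs have the same law for every true map $S\in H$. Averaging over its samples and coins gives a single randomized predictor $h$. Soundness gives $\mathbb P(h(SX)\ne Y)\le\mathbb EB+\delta$ for all $S\in H$, which is the first claim.

For the converse, let $(X_i,Y_i)_{i\ge1}$ be independent source samples. Let $\mathcal I_n$ be the $\sigma$-field generated by $\gamma(x)x$ for $x=(X_1,\dots,X_n)$. It consists of the $G$-invariant events of the first $n$ inputs, so it increases with $n$. The Bayes predictor of $Y_1$ given $\mathcal I_n$ is a solver with the same error at every $g\in G$. By martingale convergence, this error tends to the Bayes error given $\mathcal I_\infty$. It remains to bound the latter by $R^*$.

The stabilizer of $(X_2,\dots,X_j)$ is constant from some first index $j=\tau$ onward. The index $\tau$ is $\mathcal I_\infty$-measurable and does not depend on $(X_1,Y_1)$. Among any $j$ points, at most $L$ are moved by the stabilizer of all the others, because such points give a strictly decreasing chain. By exchangeability, the limiting stabilizer therefore fixes $X_1$ almost surely.

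Put $g=\gamma(X_2,\dots,X_\tau)$. As in Appendix A.5, every $gX_i$ is $\mathcal I_\infty$-measurable, up to null sets. So is the pushforward of the source input law under $g$, since it is the weak limit of their empirical measures.

The orbit map from $G/H$ to probability measures is continuous and injective, so it has a Borel inverse on its image. The quotient $G\to G/H$ has a Borel section. We can thus choose $\hat g\in gH$ as a Borel function of that pushforward.

Then $S=\hat g^{-1}g$ lies in $H$ and is independent of $(X_1,Y_1)$, while $SX_1$ is $\mathcal I_\infty$-measurable. For any randomized predictor $h$, the prediction $h(SX_1)$ has error at most $\sup_{S'\in H}\mathbb P(h(S'X)\ne Y)$. Taking the infimum over $h$ bounds the Bayes error by $R^*$.

With a solver of error at most $R^*+\epsilon$, Proposition 4.1 gives $R\le R^*+2\epsilon$. The empirical estimate plus $\epsilon$ is then a sound bound, and it is at most $R^*+4\epsilon$ with probability at least $1-\delta$. □
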